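\documentclass[11pt, oneside]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setenumerate{label=(\alph*), topsep=0.2em, itemsep=0em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\DD}{\mathbb D}
\newcommand{\Cone}{\mathbf C}
\newcommand{\Ao}{\mathbf A}
\newcommand{\reg}{\mathcal R}
\newcommand{\simm}{\mathcal D}
\newcommand{\tik}{\mathcal T}
\newcommand{\B}{\boldsymbol\Delta}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

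\title{A Short Convergence Analysis of Network Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Tikhonov (NETT) regularization solves an inverse problem by minimizing the sum of a similarity measure and a learned, typically non-convex, regularizer. Haltmeier and Nguyen showed that minimizers exist, depend stably on the data, and converge as the noise vanishes. We obtain all three assertions from a single passage to the limit in one inequality. This step is the same for positive and for vanishing regularization parameter. It requires no preliminary existence result, no infinite weights and no $\Gamma$-limits. We also prove the accompanying convergence rate directly, without a variational inequality or a projection onto the null space. That proof applies to every operator with closed range between Banach spaces.
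\end{abstract}

\section{Introduction}

Many reconstruction tasks in imaging ask for an unknown $x \in \XX$ given the measurements
\begin{equation}\label{eq:ip}
 y^\delta = \Ao x + \xi \in \YY \,,
\end{equation}
where $\Ao \colon \XX \to \YY$ models the measurement process and $\xi$ is noise. As $\Ao$ usually has no continuous inverse, \eqref{eq:ip} must be regularized. For data $y$ and a parameter $\alpha>0$, the NETT approach \cite{li} does so by minimizing
\begin{equation}\label{eq:nett}
 \tik_{y,\alpha}(x) := \simm(\Ao x, y) + \alpha \reg(x) \,.
\end{equation}
Here $\simm$ compares predicted and observed data, and $\reg$ is given by a trained network. One cannot count on convexity of $\reg$, nor on symmetry or a triangle inequality for $\simm$.

\subsection{Well-posedness and convergence}

The central result of Haltmeier and Nguyen \cite[Theorem~4.2]{hn} gives existence, stability and convergence of the minimizers of \eqref{eq:nett}. It is complemented by a convergence rate \cite[Theorem~4.8]{hn}. Following the classical pattern \cite{scherzer}, their proof runs a compactness and semi-continuity argument three times, once for each assertion. Other treatments divide by $\alpha$ and study the singular limit $1/\alpha \to \infty$, either with infinite weights \cite{holler} or by $\Gamma$-convergence \cite{belenkin,burger}.

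We instead keep the functional as it is and scale its \emph{level}. That is, we pass to the limit in
\begin{equation}\label{eq:level}
 \simm(\Ao x, y) + \alpha \reg(x) \leq \alpha m \,.
\end{equation}
For $\alpha>0$ this inequality implies $\reg(x) \leq m$, which gives compactness uniformly in $\alpha$. Nothing in it is singular at $\alpha = 0$, where it says that $\Ao x = y$. The theorem thereby reduces to one short lemma and two choices of the number $m$. The tools, weak compactness and lower semi-continuity, are the classical ones. The simplification is that one application of them settles all three assertions.

\subsection{Outline}

Section~\ref{sec:pre} fixes the setting. In Section~\ref{sec:conv} we prove the main theorem and the rate, and compare the arguments with earlier ones. A few hypotheses are used in the proofs of \cite{hn} without appearing in the statements. We state them explicitly, and show in Section~\ref{sec:ex} that the results are false without them. Section~\ref{sec:end} concludes.

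\section{Preliminaries}\label{sec:pre}

Let $\Ao \colon \XX \to \YY$ be a bounded linear operator between real Banach spaces. Let $\Cone \subseteq \YY$ be a closed cone and $\DD \subseteq \XX$ a weakly closed cone with $0 \in \DD$ and $\Ao(\DD) \subseteq \Cone$. All minimization is over $\DD$. An \emph{$\reg$-minimizing solution} of $\Ao x = y$ is a minimizer of $\reg$ on $\{x \in \DD \mid \Ao x = y\}$. A \emph{weak accumulation point} is the limit of a weakly convergent subsequence. A functional is \emph{coercive} if its sublevel sets are bounded.

\begin{condition}\label{cond}\mbox{}
\begin{enumerate}[label=(A\arabic*), start=0, leftmargin=3em]
\item $\XX$ is reflexive.
\item $\reg \colon \XX \to [0,\infty]$ is coercive and weakly sequentially lower semi-continuous, and $\reg(0)<\infty$.
\item $\simm \colon \Cone \times \Cone \to [0,\infty]$ has the following properties, where $u,v,w \in \Cone$:
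\begin{enumerate}[label=(\alph*)]
\item $\simm(0,v) < \infty$;
\item $\simm(u,w)$ is finite whenever $\simm(u,v)$ and $\simm(v,w)$ are;
\item $\simm(u,v) = 0$ if and only if $u=v$;
\item on each bounded subset of $\{\simm<\infty\}$ we have $\simm(u,v) \geq C \norm{u-v}^2$ for some $C>0$;
\item $\simm(u,\cdot)$ is coercive, and continuous on the set where it is finite;
\item $\simm(\Ao x,y) \leq \liminf_k \simm(\Ao x_k,y_k)$ if $x_k \rightharpoonup x$ in $\DD$ and $y_k \to y$ in $\Cone$.
\end{enumerate}
\end{enumerate}
\end{condition}

This is \cite[Condition~4.1]{hn}, with reflexivity and the topology in (A1) spelled out. We use (A0) only through the standard fact that every bounded sequence in a reflexive space has a weakly convergent subsequence.

\section{Convergence analysis}\label{sec:conv}

\subsection{Existence, stability and convergence}

We begin with the passage to the limit in \eqref{eq:level}. Note that $\alpha = 0$ is allowed.

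\begin{lemma}[Limits of level sets]\label{lem}
Let Condition~\ref{cond} hold. Suppose that $y_k \to y$ in $\Cone$, that $0 < \alpha_k \to \alpha \in [0,\infty)$, and that $x_k \in \DD$ satisfy
\begin{equation}\label{eq:hyp}
 \limsup_{k \to \infty} \, \tik_{y_k,\alpha_k}(x_k)/\alpha_k \leq m < \infty \,.
\end{equation}
Then $\limsup_k \reg(x_k) \leq m$, and every subsequence of $(x_k)$ has a weak accumulation point. Each such point $x^\dagger$ lies in $\DD$ and satisfies \eqref{eq:level}.
\end{lemma}

\begin{proof}
Since $\simm \geq 0$, we have $\limsup_k \reg(x_k) \leq m$. Hence $(x_k)$ is bounded by (A1), and (A0) provides the accumulation points, which lie in the weakly closed set $\DD$. Moreover, $(\alpha_k - \alpha)\reg(x_k) \to 0$. Along a subsequence with weak limit $x^\dagger$, conditions (A1) and (A2f) therefore give $\reg(x^\dagger) \leq m$ and
\[
 \simm(\Ao x^\dagger,y) + \alpha \reg(x^\dagger) \leq \liminf_k \tik_{y_k,\alpha_k}(x_k) \leq \alpha m \,. \qedhere
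\]
\end{proof}

\begin{theorem}[Well-posedness and convergence, {\cite[Theorem~4.2]{hn}}]\label{thm:main}
Let Condition~\ref{cond} hold and let $y \in \Cone$.
\begin{enumerate}
\item \emph{Existence:} $\tik_{y,\alpha}$ has a minimizer for every $\alpha>0$.
\item \emph{Stability:} Let $\alpha>0$, let $y_k \to y$ in $\Cone$ with $\simm(y,y_k)<\infty$, and let $x_k \in \argmin \tik_{y_k,\alpha}$. Then $(x_k)$ has weak accumulation points, and each of them minimizes $\tik_{y,\alpha}$.
\item \emph{Convergence:} Let $\Ao x = y$ have a solution in $\DD$ at which $\reg$ is finite. Let $\simm(y,y_k) \leq \delta_k \to 0$, let $\alpha_k>0$ satisfy $\alpha_k \to 0$ and $\delta_k/\alpha_k \to 0$, and let $x_k \in \argmin \tik_{y_k,\alpha_k}$. Then:
\begin{enumerate}[label=(\arabic*)]
\item every weak accumulation point of $(x_k)$ is an $\reg$-minimizing solution of $\Ao x=y$;
\item there is at least one weak accumulation point;
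\item $x_{k(n)} \rightharpoonup x^\dagger$ implies $\reg(x_{k(n)}) \to \reg(x^\dagger)$;
\item if $x^\dagger$ is the only $\reg$-minimizing solution, then $x_k \rightharpoonup x^\dagger$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a), (b) Put $m := \inf \tik_{y,\alpha}/\alpha$, which is finite because $\tik_{y,\alpha}(0)<\infty$. Let $y_k$ be as in (b), and suppose only that $\tik_{y_k,\alpha}(x_k) \leq \inf \tik_{y_k,\alpha} + 1/k$. For every $z \in \DD$ with $\tik_{y,\alpha}(z)<\infty$, conditions (A2b) and (A2e) give
\[
 \tik_{y_k,\alpha}(x_k) \leq \tik_{y_k,\alpha}(z) + 1/k \to \tik_{y,\alpha}(z) \,.
\]
Taking the infimum over $z$ yields \eqref{eq:hyp} with $\alpha_k = \alpha$. By Lemma~\ref{lem}, weak accumulation points exist and satisfy $\tik_{y,\alpha}(x^\dagger) \leq \alpha m = \inf \tik_{y,\alpha}$. This proves (b), and the choice $y_k = y$ proves (a).

(c) Put $m := \inf\{\reg(z) \mid z \in \DD,\ \Ao z = y\}<\infty$. The sequence $(y_k)$ is bounded by (A2e), so $y_k \to y$ by (A2d). For every solution $z \in \DD$,
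\[
 \tik_{y_k,\alpha_k}(x_k) \leq \tik_{y_k,\alpha_k}(z) \leq \delta_k + \alpha_k \reg(z) \,,
\]
which yields \eqref{eq:hyp}. Lemma~\ref{lem} with $\alpha = 0$ gives (2), and shows that $x_{k(n)} \rightharpoonup x^\dagger$ implies $\simm(\Ao x^\dagger,y) = 0$. Thus $x^\dagger$ is a solution, and
\[
 m \leq \reg(x^\dagger) \leq \liminf_n \reg(x_{k(n)}) \leq \limsup_n \reg(x_{k(n)}) \leq m \,.
\]
This is (1) and (3). In the situation of (4), every subsequence has a further subsequence converging weakly to $x^\dagger$, so $x_k \rightharpoonup x^\dagger$.
\end{proof}

\begin{remark}[By-products]\label{rem}
The refinements in \cite[Theorem~2.5]{holler} and \cite[Theorem~2.6]{anett} follow by subtraction. In (b), if $x_{k(n)} \rightharpoonup x^\dagger$, then \eqref{eq:hyp} and (A2f) give
\[
\alpha \limsup_n \reg(x_{k(n)}) \leq \alpha m - \simm(\Ao x^\dagger,y) = \alpha \reg(x^\dagger) \,,
\]
so $\reg(x_{k(n)}) \to \reg(x^\dagger)$. In (c), the subsequence argument gives $\reg(x_k) \to m$, and then \eqref{eq:hyp} shows $\simm(\Ao x_k,y_k) = o(\alpha_k)$. Also, minimality of $x_k$ enters only through \eqref{eq:hyp}, so minimization errors of size $o(\alpha_k)$ are harmless.
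\end{remark}

\subsection{Convergence rate}

Errors are measured in the absolute Bregman distance of \cite{li},
\[
 \B_\reg(x,x^\dagger) := \abs{\reg(x) - \reg(x^\dagger) - \reg'(x^\dagger)(x-x^\dagger)} \,,
\]
where $x^\dagger$ is an $\reg$-minimizing solution of $\Ao x = y$. As in the proofs of \cite[Proposition~4.7, Theorem~4.8]{hn}, we now take $\DD = \XX$ and write the noise bound as $\simm(y,y^\delta) \leq \delta^2$. Our assumptions are:
\begin{enumerate}[label=(B\arabic*), leftmargin=3em]
\item $\ran(\Ao)$ is closed;
\item $\reg \colon \XX \to [0,\infty)$ is coercive and Lipschitz with constant $L$;
\item $\reg$ is G\^ateaux differentiable at $x^\dagger$.
\end{enumerate}
By (B1) and the open mapping theorem, there is $M>0$ such that each $v \in \ran(\Ao)$ has a preimage of norm at most $M\norm{v}$. In the case $\dim \YY<\infty$ treated in \cite{hn}, it suffices for this to choose preimages of a basis of $\ran(\Ao)$.

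\begin{theorem}[Convergence rate]\label{thm:rate}
Let $\DD = \XX$ and let (A2) and (B1)--(B3) hold. Suppose that $\simm(y,y^\delta) \leq \delta^2$ and $x_\alpha^\delta \in \argmin \tik_{y^\delta,\alpha}$, where $\alpha/\delta$ stays between two positive constants. Then $\B_\reg(x_\alpha^\delta,x^\dagger) = \mathcal O(\delta)$ as $\delta \to 0$.
\end{theorem}

\begin{proof}
Let $\delta \leq 1$ and write $x = x_\alpha^\delta$ and $r = \norm{\Ao x - y}$. Since $\reg(x) \leq \reg(x^\dagger) + \delta^2/\alpha$ and $\simm(y,y^\delta) \leq 1$, both $x$ and $y^\delta$ stay bounded. So (A2d) gives $c r^2 \leq \simm(\Ao x,y^\delta) + \simm(y,y^\delta)$ with $c>0$ independent of $\delta$.

Choose $h$ with $\Ao h = \Ao x - y$ and $\norm{h} \leq Mr$. Then $x-h$ is a solution, so $\reg(x^\dagger) \leq \reg(x-h) \leq \reg(x) + LMr$. Together with the minimality of $x$, this gives
\begin{equation}\label{eq:chain}
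 c r^2 - 2\delta^2 \leq \simm(\Ao x,y^\delta) - \simm(y,y^\delta) \leq \alpha \bigl(\reg(x^\dagger) - \reg(x)\bigr) \leq \alpha L M r \,.
\end{equation}
The outer terms show $r \leq \alpha LM/c + \delta\sqrt{2/c} = \mathcal O(\delta)$. Hence all terms in \eqref{eq:chain} are $\mathcal O(\delta^2)$, and $\abs{\reg(x) - \reg(x^\dagger)} = \mathcal O(\delta)$. Finally, $\reg'(x^\dagger)$ vanishes on $\ker(\Ao)$, because $x^\dagger$ minimizes $\reg$ on $x^\dagger + \ker(\Ao)$. As $x - x^\dagger - h \in \ker(\Ao)$, we obtain
\[
 \abs{\reg'(x^\dagger)(x-x^\dagger)} = \abs{\reg'(x^\dagger)h} \leq LMr = \mathcal O(\delta) \,. \qedhere
\]
\end{proof}

\subsection{Related proofs}

\paragraph*{Separate arguments:}
In \cite{hn}, each assertion has its own boundedness estimate and its own passage to the limit. The analysis in \cite[Section~2]{anett} proceeds in the same way, and adds a fourth such argument to construct an $\reg$-minimizing solution. The proof of \cite[Theorem~2.6]{li} refers to the general theory for these steps. In our proof, Lemma~\ref{lem} replaces all of them.

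\paragraph*{Infinite weights:}
The closest earlier proof known to us is that of Holler, Huber and Knoll \cite[Theorem~2.5]{holler}. They already derive stability and convergence from one theorem, even for several data terms, using $\reg + \lambda \simm$ with $\lambda \in (0,\infty]$. Their argument compares with a minimizer of the limit problem, whose existence is established beforehand \cite[Propositions~2.2 and~2.3]{holler}. It estimates the terms with finite and with infinite limit weight separately, and obtains convergence of $\reg$ by contradiction. By comparing with the number $m$ in \eqref{eq:level}, we avoid both existence proofs, the two estimates and the contradiction. The existence of minimizers and of $\reg$-minimizing solutions comes out as a conclusion.

\paragraph*{$\Gamma$-convergence:}
Burger \cite[Section~3.1]{burger} and Belenkin, Hartz and Schuster \cite{belenkin} identify the $\Gamma$-limit of $\tik_{y_k,\alpha_k}/\alpha_k$ when $\simm$ is a power of a norm, and then invoke the theorem on convergence of minimizers \cite{dalmaso}. The bound $\reg \leq \tik_{y,\alpha}/\alpha$ gives equi-coercivity in \cite{burger}, and Lemma~\ref{lem} can be read as an elementary level set form of the $\Gamma$-liminf inequality. In this form one needs neither a limit functional nor the general theorem. Simultaneous bounds on residual and regularizer also underlie the analysis of the residual method in \cite{residual}.

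\paragraph*{Variational inequalities:}
The rate proofs in \cite{hn} and \cite[Proposition~2.13, Theorem~2.14]{anett} have two stages. They first prove
\[
\B_\reg(x,x^\dagger) \leq \reg(x) - \reg(x^\dagger) + C\norm{\Ao x - y} \quad \text{for all } x,
\]
using an orthogonal projection and treating both signs of $\reg(x) - \reg(x^\dagger)$. They then convert this inequality into a rate. From these proofs we take the comparison with a nearby exact solution, a device familiar from exact penalization \cite{clarke}, and the optimality condition on $\ker(\Ao)$. The chain \eqref{eq:chain} bounds $\reg(x) - \reg(x^\dagger)$ from both sides, so the variational inequality is unnecessary. Since $h$ need not depend linearly on $x$, the null space need not be complemented. For convex regularizers, error analyses based on the value of the regularizer or on the residual are developed in \cite{hkm,miller}.

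\section{The implicit hypotheses}\label{sec:ex}

The proof of \cite[Theorem~4.2]{hn} extracts weakly convergent subsequences from bounded sequences, applies lower semi-continuity of $\reg$ along them, and compares with a solution in $\DD$ at which $\reg$ is finite. These are the three points made explicit in Condition~\ref{cond} and Theorem~\ref{thm:main}. None of them can be omitted.

\begin{example}[Hypotheses of Theorem~\ref{thm:main}]
Let $\YY = \Cone = \R$, $\DD = \XX$ and $\simm(u,v) = (u-v)^2$, so that (A2) holds.
\begin{enumerate}
\item \emph{Reflexivity.} Let $\XX = \ell^1$, $\reg = \norm{\cdot}_1$, $\Ao x = \sum_{n \geq 1} \frac{n}{n+1} x(n)$ and $y = \alpha = 1$. For $x \neq 0$ and $t = \Ao x$ we have $\tik_{1,1}(x) > (t-1)^2 + \abs{t} \geq 3/4$, and $\tik_{1,1}(0) = 1$. The unit vectors $e_n$ satisfy $\tik_{1,1}(e_n/2) \to 3/4$, so there is no minimizer.
\item \emph{Weak semi-continuity.} Let $\XX = \ell^2$, $\Ao = 0$, $y=0$ and $\reg(x) = \abs{\norm{x}^2 - 1} + \sum_{n \geq 1} x(n)^2/n$. Then $\reg$ is norm continuous, coercive and positive, while $\reg(e_n) = 1/n$. Again there is no minimizer.
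\item \emph{Solvability.} Let $\XX = \R$, $\Ao x = x$, $\reg(0) = 0$ and $\reg = \infty$ elsewhere. For $y_k = y = 1 \in \ran(\Ao)$ all minimizers equal $0$, which is not a solution.
\end{enumerate}
\end{example}

Likewise, the rate does not extend from $\DD = \XX$ to arbitrary cones.

\begin{example}[Failure of the rate on a convex cone]
Let $\XX = \R^3$ and $\YY = \Cone = \R^2$ be Euclidean, let $\simm$ be the squared distance, and set
\begin{gather*}
 \DD = \{(a,b,c) \mid a,c \geq 0,\ b^2 \leq ac\} \,, \qquad \Ao(a,b,c) = (a,c) \,, \\
 \reg(x) = \bigl(1 + \norm{x - (1,1,0)}^2\bigr)^{1/2} \,.
\end{gather*}
Take $y^\delta = y = (1,0)$ and $\alpha = \delta$. The only solution in $\DD$ is $x^\dagger = (1,0,0)$, and $\reg(x^\dagger) = \sqrt 2$. Comparison with $(1,t,t^2) \in \DD$ for $t = \delta^{1/3}/2$ gives, for small $\delta$,
\[
 \reg(x_\alpha^\delta) \leq t^4/\alpha + \reg(1,t,t^2) = t/8 + \sqrt2 - t/\sqrt2 + \mathcal O(t^2) \leq \sqrt 2 - t/2 \,.
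\]
Since $\reg$ is $1$-Lipschitz, $\norm{x_\alpha^\delta - x^\dagger} \geq t/2$. The Hessian of $\reg$ is uniformly positive definite on the ball $\{\reg \leq \sqrt2\}$. Hence $\B_\reg(x_\alpha^\delta,x^\dagger) \geq \kappa\, \delta^{2/3}$ for some $\kappa>0$.
\end{example}

\section{Conclusion and outlook}\label{sec:end}

Existence, stability and convergence of NETT all express that the inequality \eqref{eq:level} survives weak limits, including those in which $\alpha$ tends to zero. The proof of Theorem~\ref{thm:main} does not use linearity of $\Ao$, and so covers non-linear operators satisfying (A2f). The rate follows from the single chain \eqref{eq:chain} and holds for operators with closed range in Banach spaces. In view of the last example, it would be of interest to determine which constraint sets preserve this rate.

\end{document}
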